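# A Short Proof of Support Recovery and the $\ell_2$-Error Bound for Sparse Regression with Quadratic Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating a sparse vector from noisy quadratic measurements is a basic problem in phase retrieval and related fields. Fan, Yang, Zhang and Wang (2026) showed that least squares with a weakly convex–concave penalty has, with high probability, a local minimizer that vanishes off the true support and obeys an explicit $\ell_2$-error bound. We give a short, self-contained proof of their theorem. It consists of one union bound over the entries of a matrix, a comparison of objective values on a sphere, and the mean value theorem. No covering argument, spectral norm estimate or second-order optimality condition is needed. Under the original hypotheses, the proof gives at most half the original error bound and a smaller failure probability.

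*Keywords:* Nonconvex regularization, Quadratic measurements, Local minimizer, Finite sample error bound.

## 1 Introduction

In phase retrieval (Candès et al., 2015) and its generalizations (Wang and Xu, 2019), a signal is observed only through quadratic forms. For noisy data, Chen and Ng (2022) and Fan et al. (2025) bounded the error of unpenalized least squares. For sparse signals, Cai et al. (2016) obtained optimal rates in phase retrieval, and Fan et al. (2018) proved a weak oracle property for $\ell_q$-regularized least squares.

This paper concerns the model
$$
y_i=\beta^{\star\top}Z_i\beta^\star+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}
$$
with fixed symmetric matrices $Z_i\in\mathbb R^{d\times d}$, a sparse signal $\beta^\star\in\mathbb R^d$ and random errors $\varepsilon_i$. The estimator is a local solution of
$$
\min_{\beta\in\mathbb R^d}F(\beta):=L(\beta)+\sum_{j=1}^d p_{\lambda_n}(|\beta_j|),\qquad
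L(\beta):=\frac1{4n}\sum_{i=1}^n(\beta^\top Z_i\beta-y_i)^2. \tag{2}
$$
Typical penalties are SCAD (Fan and Li, 2001) and MCP (Zhang, 2010).

The main theorem of Fan, Yang, Zhang and Wang (2026, Theorem 2), cited below as FYZW, gives a local minimizer of (2) that is close to $\beta^\star$ and selects no false variable. Theirs is the only proof we know of. It has three stages:

1. A global oracle estimator is bounded through the spectral norm of a noise matrix. This uses Bernstein's inequality and a double covering argument from Fan et al. (2025).
2. The oracle estimator is shown to be stationary for (2). This uses another covering argument and a further tail bound.
3. Local minimality is deduced from a Hessian estimate and a sufficient condition involving Clarke's generalized second derivative.

Two observations remove this machinery. First, we minimize over a small ball about $\beta^\star$ within the true support. The loss grows in proportion to $\|\beta-\beta^\star\|^2\|\beta+\beta^\star\|^2$. On the ball the second factor is at least $3\|\beta^\star\|^2$, whereas FYZW bound it below by $\|\beta^\star\|^2$. This gain leaves room to absorb a crude entrywise noise bound into the penalty term, and the same noise bound serves off the support. Second, we never pass from minimality to stationarity. Setting the inactive coordinates of a nearby point to zero can only lower $F$, so minimality on the ball gives local minimality in $\mathbb R^d$ directly.

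The individual tools are classical. Comparison on a sphere and deletion of inactive coordinates go back to Fan and Li (2001, Theorem 1 and Lemma 1), and Fan and Lv (2011) used them in high dimensions. Solving on the support and then checking the remaining gradient coordinates is also the plan of the primal–dual witness method (Wainwright, 2009; Loh and Wainwright, 2017). Absorbing noise by $\ell_1$–$\ell_\infty$ duality is standard for the Lasso (Bickel et al., 2009). We take the factorization of the residuals from Fan et al. (2025) and FYZW, and we use Assumption 4 below as FYZW do. Our contribution is to show that these tools alone give the full theorem, with its constants.

Section 2 contains the assumptions and results, and Section 3 a brief discussion. The complete proof is in Appendix A. Appendix B proves a supplement on strictness, which the main theorem does not need.

### Notation

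We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the $\ell_2$, $\ell_1$ and $\ell_\infty$ vector norms, and $|Z|_\infty=\max_{j,k}|Z_{jk}|$. The support of $\beta^\star$ is $\Gamma^\star$, and $s=|\Gamma^\star|\ge1$. The subspace of vectors in $\mathbb R^d$ that vanish outside $\Gamma^\star$ is $V$. We abbreviate $p_{\lambda_n}$ to $p$ and $\partial L/\partial\beta_j$ to $\partial_jL$.

## 2 Finite Sample Statistical Results

We work in the setting of FYZW. Throughout, for constants $0<c_1\le c_2$,
$$
c_1\le|\beta_j^\star|\le c_2\quad(j\in\Gamma^\star),\qquad \sum_{i=1}^n|Z_i|_\infty^2=n. \tag{3}
$$

**Assumption 1.** The penalty $p:[0,\infty)\to[0,\infty)$ has the following properties.

- (i) It is concave on $(0,\infty)$, and $p(t)+\mu t^2/2$ is convex on $[0,\infty)$ for some $\mu>0$.
- (ii) It vanishes exactly at $0$.
- (iii) On $(0,\infty)$, $p(t)$ is nondecreasing and $p(t)/t$ is nonincreasing.
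- (iv) It is subdifferentiable at $0$ and has a locally Lipschitz derivative on $(0,\infty)$, with $p'(0+)=\lambda_n\varrho>0$.

**Assumption 2.** The errors are i.i.d. with mean zero and positive variance, and $\mathbb E e^{t\varepsilon_i}\le e^{\sigma^2t^2/2}$ for all $t\in\mathbb R$.

**Assumption 3.** There are constants $c_4\ge c_3>0$ such that, for all $u,v\in V$,
$$
c_3\|u\|^2\|v\|^2\le\frac1n\sum_{i=1}^n(u^\top Z_iv)^2\le c_4\|u\|^2\|v\|^2 .
$$

**Assumption 4.** There is a constant $c_5>0$ such that, for all $k,l,m\in\Gamma^\star$ and $j\notin\Gamma^\star$,
$$
\Big|\sum_{i=1}^n(Z_i)_{kl}(Z_i)_{jm}\Big|\le c_5\sqrt n .
$$

Assumption 4 is the second of the two Kronecker product bounds assumed by FYZW, written entrywise. We do not need the first. Nor do we need their conditions $\sum_i y_i=0$ and $\ln d=o(n^\alpha)$.

With $\theta=\lambda_n\varrho$, Assumption 1 implies
$$
p(0)=0,\qquad |p(t)-p(t')|\le\theta|t-t'|\quad(t,t'\ge0),\qquad \lim_{t\downarrow0}\frac{p(t)}t=\theta \tag{4}
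$$
(compare Loh and Wainwright, 2015). Indeed, (i) and (ii) give $0\le p(t)\le t\,(p(1)+\mu/2)$ on $[0,1]$, so $p$ is continuous at $0$. Concavity and monotonicity give $0\le p'\le p'(0+)=\theta$, and (4) follows from the mean value theorem.

Our first result asks nothing of the penalty beyond (4).

**Theorem 1.** *Assume (1), (3) and Assumptions 2–4, and let $p$ satisfy (4) for some $\theta>0$. Put*
$$
r=\frac{2\theta}{c_1^2c_3\sqrt s},\qquad B=\{x\in V:\|x-\beta^\star\|\le r\}.
$$
*Let $\delta\in(0,1)$, and suppose that*
$$
\theta\ge6\sqrt2\,c_2\sigma s\sqrt{\frac{\ln(2ds/\delta)}n},\qquad
r\le\frac{c_1\sqrt s}4,\qquad
36c_2^2c_5s^2\le c_1^2c_3\sqrt n. \tag{5}
$$
*Then, with probability at least $1-\delta$, every minimizer of $F$ over $B$ is a local minimizer of $F$ on $\mathbb R^d$.*

The theorem of FYZW is a consequence. Its statement uses the quantities
$$
C_0=\max\Big\{\frac{10\sigma\sqrt{c_4}}{c_1c_3},\frac4{c_1^2c_3}\Big\},\qquad
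r_n=C_0\Big(\sqrt{\frac{\ln(1+2n)}n}+\frac{\lambda_n\varrho}{\sqrt s}\Big),
$$
together with $p_1=2(1+2n)^{-s}$ and $p_2=n^{-n/2}$. (FYZW print $p_2=1/n^{-n/2}$. Their proof shows that $n^{-n/2}$ is meant, and this is the stronger reading.)

**Theorem 2** (FYZW, Theorem 2)**.** *Assume (1), (3) and Assumptions 1–4 with $\mu\le c_1^2c_3s$. Suppose that*
$$
36c_2^2c_5C_0s^2\le\sqrt n,\qquad \sqrt{\frac{2\ln(1+2n)}n}\le\frac{c_2}{C_0},\qquad \frac3{\sqrt{ns}}\le c_2, \tag{6}
$$
$$
\max\Big\{\sqrt{\frac{s\ln(1+2n)}n},\ 6\sqrt2\,c_2\sigma s\sqrt{\frac{s\ln(1+2n)+\ln d}n}\Big\}\le\lambda_n\varrho\le\frac{c_2\sqrt s}{\sqrt2\,C_0}, \tag{7}
$$
$$
2(4c_3+3c_4)c_2r_n+10\sigma\sqrt{c_4}\sqrt{\frac{\ln(1+2n)}n}\le c_1^2c_3\sqrt s. \tag{8}
$$
*Then (2) has a local minimizer $\hat\beta$ such that, with probability at least $1-p_1-2p_2-2/n$,*

- *(i) $\hat\beta_j=0$ for all $j\notin\Gamma^\star$, and*
- *(ii) $\min\{\|\hat\beta-\beta^\star\|,\|\hat\beta+\beta^\star\|\}\le r_n$.*

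**Remark 1.** The proof gives (i) together with $\|\hat\beta-\beta^\star\|\le r_n/2$, with probability at least $1-2s(1+2n)^{-s}>1-1/n$. Of the numerical hypotheses, it uses only the first inequality in (6), the second lower bound in (7), and (8).

**Remark 2.** Take $\delta=1/n$ and equality in the first condition of (5). If the other two conditions hold, Theorem 1 gives an error of order $\sqrt{s\ln(dn)/n}$ for fixed $c_1,c_2,c_3,\sigma$. By contrast, (7) forces $r_n$ to be at least of order $\sqrt{s(s\ln n+\ln d)/n}$.

Theorem 2 does not claim that the local minimum is strict, but the second-order criterion used by FYZW asserts this as well. It can be recovered in a few lines, and only here does the size of $\mu$ matter.

**Proposition 1.** *Under the hypotheses of Theorem 2, the local minimizer constructed in Appendix A is strict.*

## 3 Discussion

The statistical guarantee depends on the penalty only through its Lipschitz constant and its slope at the origin. For example, Theorem 1 covers the capped $\ell_1$ penalty $p(t)=\theta\min\{t,a\}$ with $a>0$, which is neither weakly convex nor differentiable.

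As in FYZW, support recovery means that no inactive variable is selected. If also $r<c_1$, then every point of $B$ has exactly the support and signs of $\beta^\star$. Both proofs establish the existence of a good local minimizer, and neither shows that a given algorithm finds it. The intermediate bound of FYZW for the global oracle estimator (their Theorem 1) is bypassed here: we neither use it nor reprove it.

## Appendix A. Proofs of Theorems 1 and 2

**Proof of Theorem 1.**

*Step 1: the noise.* Let $W=n^{-1}\sum_i\varepsilon_iZ_i$ and $\tau=\theta/(6c_2s)$. By (3), $\sum_i(Z_i)_{jk}^2\le n$, so Assumption 2 gives $\mathbb Ee^{tW_{jk}}\le e^{\sigma^2t^2/(2n)}$. Chernoff's bound and the first condition in (5) yield
$$
\mathbb P(|W_{jk}|>\tau)\le2e^{-n\tau^2/(2\sigma^2)}\le\frac{\delta}{ds}.
$$
Hence the event $E=\{|W_{jk}|\le\tau\text{ for all }1\le j\le d,\ k\in\Gamma^\star\}$ has probability at least $1-\delta$. The rest of the proof is deterministic and takes place on $E$, where
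$$
\|Ww\|_\infty\le\frac{\theta}{6c_2s}\|w\|_1\qquad\text{for all }w\in V. \tag{9}
$$

*Step 2: the minimum over $B$ is not on the sphere.* For $x\in B$, write $u=x-\beta^\star$ and $v=x+\beta^\star$. Since $Z_i$ is symmetric,
$$
x^\top Z_ix-y_i=u^\top Z_iv-\varepsilon_i .
$$
By (3), $\|\beta^\star\|_1\le c_2s$ and $\|\beta^\star\|\ge c_1\sqrt s$. With $r\le c_1\sqrt s/4$, this gives
$$
\|u\|_1\le\sqrt s\,r\le c_2s,\quad \|x\|_1\le2c_2s,\quad \|v\|_1\le3c_2s,\quad \|v\|^2\ge\big(\tfrac74\|\beta^\star\|\big)^2\ge3c_1^2s. \tag{10}
$$
Suppose that $\|u\|=r$. By (9) and (10), $|u^\top Wv|\le\theta\|u\|_1/2$. The Lipschitz bound in (4), Assumption 3 and the identity $c_1^2c_3\sqrt s\,r=2\theta$ now give
$$
\begin{aligned}
F(x)-F(\beta^\star)
&\ge\frac1{4n}\sum_{i=1}^n(u^\top Z_iv)^2-\frac12u^\top Wv-\theta\|u\|_1\\
&\ge\frac34c_1^2c_3s\,r^2-\frac54\theta\sqrt s\,r
=\frac14\theta\sqrt s\,r>0 .
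\end{aligned}
$$
Thus every minimizer $\hat\beta$ of $F$ over $B$ satisfies $\|\hat\beta-\beta^\star\|<r$.

*Step 3: leaving the support increases $F$.* For $x\in B$ and $j\notin\Gamma^\star$,
$$
\partial_jL(x)=\frac1n\sum_{i=1}^n(u^\top Z_iv-\varepsilon_i)(Z_ix)_j
=\sum_{k,l,m\in\Gamma^\star}u_kv_lx_m\Big(\frac1n\sum_{i=1}^n(Z_i)_{kl}(Z_i)_{jm}\Big)-(Wx)_j .
$$
By Assumption 4, (9), (10) and the last condition in (5),
$$
|\partial_jL(x)|\le\frac{c_5}{\sqrt n}\|u\|_1\|v\|_1\|x\|_1+\frac\theta3
\le\frac{12c_2^2c_5s^2}{c_1^2c_3\sqrt n}\,\theta+\frac\theta3\le\frac23\theta .
$$
Let $U\subset\mathbb R^d$ be a sufficiently small open Euclidean ball centered at $\hat\beta$. Then $U\cap V\subset B$ by Step 2. By the continuity of $\nabla L$ and the limit in (4),
$$
|\partial_jL(\beta)|\le\tfrac34\theta\quad\text{and}\quad p(|\beta_j|)\ge\tfrac45\theta|\beta_j|
\qquad\text{for all }\beta\in U,\ j\notin\Gamma^\star .
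$$
Given $\beta\in U$, let $x$ be its orthogonal projection onto $V$. The center of $U$ lies in $V$, so $x\in U\cap V\subset B$. The vector $\beta-x$ vanishes on $\Gamma^\star$. Applying the mean value theorem to $L$ on the segment from $x$ to $\beta$, we obtain
$$
F(\beta)\ge F(x)+\big(\tfrac45-\tfrac34\big)\theta\|\beta-x\|_1\ge F(x)\ge F(\hat\beta). \tag{11}
$$
Hence $\hat\beta$ is a local minimizer of $F$ on $\mathbb R^d$. $\square$

**Proof of Theorem 2.** Take $\theta=\lambda_n\varrho$ and $\delta=2s(1+2n)^{-s}$. Since $s\le(1+2n)^{s-1}$, we have $\delta\le2/(1+2n)<1/n$. Since $C_0\ge4/(c_1^2c_3)$, we have $r\le r_n/2$. We check the three conditions in (5) in order.

- The first follows from (7), because $\ln(2ds/\delta)=s\ln(1+2n)+\ln d$.
- The second follows from (8), which gives $r_n\le c_1^2\sqrt s/(8c_2)\le c_1\sqrt s/8$.
- The third follows from (6), which gives $36c_2^2c_5s^2\le\sqrt n/C_0\le c_1^2c_3\sqrt n/4$.

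The continuous function $F$ has a minimizer $\hat\beta$ on the compact set $B$. It satisfies (i) and (ii) because it lies in $B$. By Theorem 1, it is a local minimizer of (2) on the event $E$, and
$$
\mathbb P(E)>1-1/n>1-p_1-2p_2-2/n .
$$
Outside $E$, set $\hat\beta=0$ instead. This point is always a strict local minimizer, because $\nabla L(0)=0$ and (4) give $F(\beta)-F(0)=(\theta+o(1))\|\beta\|_1$ as $\beta\to0$. $\square$

The minimizer over $B$ can be chosen measurably. Indeed, a function that is measurable in the data and continuous on a compact Euclidean parameter set admits a measurable minimizer (Jennrich, 1969, Lemma 2).

## Appendix B. Proof of Proposition 1

Outside $E$ the claim was just shown, so we work on $E$. Put $\kappa=c_1^2c_3s$. From (8) and $r\le r_n/2$ we get
$$
r\le\frac{c_1\sqrt s}{16},\qquad 12c_2c_4\sqrt s\,r\le\kappa,\qquad \tau s=\frac{\kappa r}{12c_2\sqrt s}\le\frac{\kappa}{192}.
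$$
Let $x\in B$, with $u,v$ as above, so that $\|x\|\ge\frac{15}{16}c_1\sqrt s$ and $\|v\|\le3c_2\sqrt s$. Let $g\in V$ be a unit vector. As in FYZW, we bound the Hessian using Assumption 3 and the Cauchy–Schwarz inequality. With (9) for the noise term,
$$
\begin{aligned}
g^\top\nabla^2L(x)g
&=\frac2n\sum_{i=1}^n(g^\top Z_ix)^2+\frac1n\sum_{i=1}^n(u^\top Z_iv)(g^\top Z_ig)-g^\top Wg\\
&\ge2c_3\|x\|^2-c_4r\|v\|-\tau s
\ge\Big(\frac74-\frac14-\frac1{192}\Big)\kappa>\mu .
\end{aligned}
$$
So $L-\mu\|\cdot\|^2/2$ is strictly convex on $B$. The function $p(t)+\mu t^2/2$ is convex and nondecreasing on $[0,\infty)$, so $p(|t|)+\mu t^2/2$ is convex on $\mathbb R$. Therefore $F$ is strictly convex on $B$, and $\hat\beta$ is its only minimizer there. Equality throughout (11) then forces $\beta=x=\hat\beta$. $\square$
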